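# Counting Wins Proves Deletion Rigidity of Shared Gumbel Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

One random seed can serve every distribution on a finite alphabet. Which joint laws remain possible if deleting a label must disturb the output as rarely as possible? Anonymous (2027) proved that, with three or more labels, only the shared Gumbel law remains. This note gives a simpler proof of that theorem under the same hypotheses. Each label is scored by one integral, which counts its wins against a reference label at all possible odds. Translation invariance of Lebesgue measure makes the score additive in the log-weight, and transitivity gives the winner the highest score. The marginals then identify the scores as Gumbel differences. The argument needs no amplification chain, no preliminary nesting lemma and no rational approximation.

## 1 Introduction

Correct marginals do not determine how a sampler's outputs on different distributions depend on each other. Shared Gumbel sampling fixes this dependence by adding the same noise vector to every vector of log-probabilities and returning the largest coordinate. Under this rule, removing a losing label never changes the output. The main theorem of Anonymous (2027), called the *source paper* below, is the converse: on at least three labels, this property forces the Gumbel joint law.

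The difficulty is to find the noise vector inside an arbitrary sampler. It is not even assumed that raising a winner's weight keeps it winning. The source paper therefore proceeds in stages. It proves monotonicity of binary comparisons with arbitrarily long chains of three-label inputs. It defines thresholds at rational odds and extends them to real odds by squeezing. It then shows that the thresholds multiply consistently, by constructing forbidden cycles, and reads off the noise.

This note writes the noise down directly. Let $(i,0)\succ(n,t)$ mean that the sampler picks $i$ when only labels $i$ and $n$ are offered, with weights $1$ and $e^t$. The noise of label $i$ is

$$Z_i=\int_{\mathbb R}\Big(\mathbf 1\{(i,0)\succ(n,t)\}-\mathbf 1\{t<0\}\Big)\,dt .$$

This integral makes sense whether or not the comparisons are monotone in $t$, so monotonicity does not have to be proved first. One short lemma about it (Section 4.2) replaces all the stages above.

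## 2 Related work

**Deletion rigidity.** The theorem and its corollary are due to the source paper, which contains the only earlier proof I know. The easy implications and the passage from deletion agreement to transitivity (Section 4.1) follow that paper. The new part is Lemma 3.

**Correlated sampling.** Daliri et al. (2025) ask whether shared Gumbel sampling is Pareto optimal for pairwise agreement. Moulton and Jiang (2018, Theorem IV.4) had given a Pareto optimality theorem for the same sampler, under the name $\mathcal P$-MinHash. Their theorem concerns agreement probabilities and does not identify the joint law from deletions.

**Scores from comparisons.** It is classical that win counts order the players of a transitive tournament (Moon, 1968). In utility theory, the corresponding device values an option by the measure of the set of worse options (Neuefeind, 1972; Voorneveld & Weibull, 2008). I borrow this device and apply it seed by seed with a translation-invariant measure.

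**Noise from marginals.** Reading a choice probability as the joint distribution function of noise differences is standard in random utility theory. Versions for the exponential race appear in the source paper and in Sassoli de Bianchi (2026, Appendix A.4). Section 4.3 uses the same idea.

The proof below relies on no result from these works.

## 3 Problem setup

The definitions are those of the source paper. Let $\Delta(A)$ be the set of distributions on $A=\{1,\dots,n\}$, and let $(\Omega,\mathbb P)$ be a probability space of seeds. An *exact sampler* is a jointly measurable map $F:\Delta(A)\times\Omega\to A$ with $\mathbb P(F(p)=i)=p_i$ for all $p$ and $i$. Its agreement on two inputs is $a_F(p,q)=\mathbb P(F(p)=F(q))$.

Take independent unit exponentials $E_i$ and set $\gamma_i=-\log E_i$. The *shared Gumbel sampler* is

$$G(p)=\operatorname*{argmax}_{i:\,p_i>0}\,(\log p_i+\gamma_i).$$

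For fixed $p$, ties have probability zero. This sampler is exact, because $E_i/p_i$ is the smallest of the variables $E_j/p_j$ with probability $\int_0^\infty p_ie^{-t}\,dt=p_i$.

For $0<p_i<1$, let $p^{-i}$ be $p$ conditioned on avoiding $i$. Since $F(p^{-i})\ne i$ almost surely, the event $\{F(p)=F(p^{-i})\}$ lies in $\{F(p)\neq i\}$ up to a null set. Hence

$$a_F(p,p^{-i})\le 1-p_i, \tag{1}$$

with equality if and only if

$$F(p)\ne i\ \Longrightarrow\ F(p^{-i})=F(p)\qquad\text{almost surely.} \tag{2}$$

Call $F$ *deletion-maximal* if equality holds for all such $p$ and $i$.

## 4 Deletion rigidity by counting wins

**Theorem 1 (Deletion rigidity; Anonymous, 2027).** *For an exact sampler $F$ on $n\ge3$ labels, these conditions are equivalent:*

1. *$F$ is deletion-maximal.*
2. *$\sum_{i\in K}a_F(p,p^{-i})=|K|-1$ whenever the support $K$ of $p$ has at least two labels.*
3. *$(F(p^1),\dots,F(p^M))$ and $(G(p^1),\dots,G(p^M))$ have the same law, for all $M$ and all $p^1,\dots,p^M\in\Delta(A)$.*

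The upper bounds in (1) sum to $|K|-1$, so conditions 1 and 2 are equivalent. A deletion adds the same constant to every surviving log-probability, so $G$ satisfies (2). Agreement depends only on the laws of pairs of outputs, so condition 3 implies condition 1.

**Corollary 2 (Pareto optimality).** *If $n\ge3$ and an exact sampler has $a_F\ge a_G$ on all pairs, then it satisfies condition 3. In particular, $a_F=a_G$.*

Indeed, $G$ attains every bound (1), so such an $F$ does too.

It remains to show that condition 1 implies condition 3. From now on, $F$ is deletion-maximal.

### 4.1 From deletions to pairwise contests

A *player* is a pair $(i,a)$ consisting of a label and a real log-weight. A set of players with distinct labels defines an input to $F$: give each player's label mass proportional to $e^a$, and give all other labels mass zero. The *winner* is the player whose label $F$ returns. Write $x\succ y$, or "$x$ beats $y$", if $x$ is the winner of $\{x,y\}$.

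For any fixed set of players with distinct labels, almost surely

$$\text{the winner beats every other player in the set.} \tag{3}$$

To see this, fix two of the players and delete the rest one at a time. By (2), if either of the two won at the start, it still wins at the end. There are only finitely many pairs to consider.

It follows that, for fixed players $x,y,w$ with three distinct labels,

$$x\succ y\ \text{ and }\ y\succ w\ \Longrightarrow\ x\succ w\qquad\text{almost surely.} \tag{4}$$

Indeed, by (3) neither $y$ nor $w$ can win $\{x,y,w\}$. So $x$ wins it and therefore beats $w$.

### 4.2 From contests to additive scores

**Lemma 3 (Counting wins).** *There is a random vector $Z\in\mathbb R^n$ with $Z_n=0$ such that, for all fixed $i\ne j$ and $a,b\in\mathbb R$,*

$$(i,a)\succ(j,b)\ \Longrightarrow\ a+Z_i\ge b+Z_j\qquad\text{almost surely.}$$

*Proof.* For $k\ne i$, define the score of $(i,a)$ against label $k$ by

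$$s_k(i,a)=\int_{\mathbb R}\Big(\mathbf 1\{(i,a)\succ(k,t)\}-\mathbf 1\{t<0\}\Big)\,dt .$$

When $a=0$, exactness shows that the integrand has expected absolute value $1/(1+e^{|t|})$. This is integrable in $t$, so the integral converges absolutely almost surely. The pairs $\{(i,a),(k,t)\}$ and $\{(i,0),(k,t-a)\}$ define the same input, so translating $t$ gives

$$s_k(i,a)=a+s_k(i,0). \tag{5}$$

Fix players $x,y$ whose labels differ from each other and from $k$. By (4) and Fubini's theorem, the following holds almost surely: if $x\succ y$, then $x$ beats almost every $(k,t)$ that $y$ beats. Integrating over $t$ gives

$$x\succ y\ \Longrightarrow\ s_k(x)\ge s_k(y)\qquad\text{almost surely.} \tag{6}$$

Set $Z_i=s_n(i,0)$ for $i<n$, and $Z_n=0$. With $k=n$, (5) and (6) prove the lemma for all pairs of labels other than $n$.

For a pair $\{i,n\}$, use $n\geq 3$ to choose a third label $k$, and put $D=s_k(i,0)-s_k(n,0)$. For fixed $a,b$, (5) and (6) give, almost surely,

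$$(i,a)\succ(n,b)\Rightarrow a+D\ge b,\qquad (n,b)\succ(i,a)\Rightarrow b\ge a+D. \tag{7}$$

These are the required implications, provided $D=Z_i$. Take $a=0$ and $b=t$ in (7). By Fubini's theorem, almost surely $\mathbf 1\{(i,0)\succ(n,t)\}=\mathbf 1\{t<D\}$ for almost every $t$. Hence, almost surely,

$$Z_i=\int_{\mathbb R}\big(\mathbf 1\{t<D\}-\mathbf 1\{t<0\}\big)\,dt=D. \qquad\square$$

### 4.3 From scores to the Gumbel law

Apply (3) and Lemma 3 to the players $(i,\log p_i)$ with $p_i>0$. For each fixed $p$, almost surely

$$F(p)\ \text{ maximizes }\ \log p_i+Z_i\ \text{ over the support of }p. \tag{8}$$

Given $z\in\mathbb R^{n-1}$, take $p\propto(e^{-z_1},\dots,e^{-z_{n-1}},1)$. By exactness, $F(p)=n$ has probability $H(z)=\big(1+\sum_{j<n}e^{-z_j}\big)^{-1}$. By (8), label $n$ is returned whenever it is the only maximizer, and only when it is a maximizer. Thus

$$\mathbb P(Z_j<z_j\text{ for all }j<n)\ \le\ H(z)\ \le\ \mathbb P(Z_j\le z_j\text{ for all }j<n).$$

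For $\varepsilon>0$, the first inequality at $z+\varepsilon\mathbf 1$ bounds the right-hand probability by $H(z+\varepsilon\mathbf 1)$. Letting $\varepsilon\downarrow0$ shows that $H$ is the joint distribution function of $(Z_j)_{j<n}$.

This calculation used only exactness, (8) and $Z_n=0$. It therefore also applies to $G$ with the vector $(\gamma_i-\gamma_n)_i$, so

$$Z\overset d=(\gamma_i-\gamma_n)_{i\in A}.$$

In particular, the maximizer in (8) is almost surely unique. For any finite list of inputs, the outputs of $F$ and of $G$ are thus obtained, almost surely, by applying the same argmax map to two vectors with the same law. This is condition 3, and Theorem 1 is proved. $\blacksquare$

## 5 Limitations

The use of Fubini's theorem relies on joint measurability in the input and the seed. This is part of the source paper's definition of a sampler, so Theorem 1 carries no added hypothesis. That paper's chain argument has further uses: it runs on rational inputs alone and yields certificates from finitely many tests. Those results, and the results on countable alphabets, are not reproved here.

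## 6 Conclusion

The noise behind a deletion-maximal sampler can be recovered by integrating its binary outputs. Raising a log-weight by $a$ raises this win count by $a$, and a player's count against a third label is at least that of any opponent it beats. These two facts give the additive argmax form, and exact marginals then force the Gumbel joint law.

## References

Anonymous. Deletion optimality characterizes shared Gumbel sampling. Submission to ICLR, 2027.

Majid Daliri, Christopher Musco, and Ananda Theertha Suresh. Coupling without communication and drafter-invariant speculative decoding. In *IEEE International Symposium on Information Theory*, 2025. arXiv:2408.07978.

John W. Moon. *Topics on Tournaments*. Holt, Rinehart and Winston, 1968.

Ryan Moulton and Yunjiang Jiang. Maximally consistent sampling and the Jaccard index of probability distributions. arXiv:1809.04052, 2018.

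Wilhelm Neuefeind. On continuous utility. *Journal of Economic Theory*, 5(1):174–176, 1972.

Massimiliano Sassoli de Bianchi. Quantum probabilities as a race of burning fuses. arXiv:2612.07917, 2026.

Mark Voorneveld and Jörgen Weibull. Outer measure and utility. SSE/EFI Working Paper Series in Economics and Finance 704, Stockholm School of Economics, 2008.
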